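# Ordering Polarized BECs in Polylogarithmically Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one polarized channel outperforms another over every binary erasure channel is an inequality between polynomials of degree up to the block length $N=2^n$. We show that every such inequality can be decided with $n^{O(1)}$ exact rational operations, each counted at unit cost. The underlying fact is that two distinct capacity curves cross at most $n^{O(1)}$ times. Some pairs cross $\Omega(n)$ times. It also follows that, outside a set of capacities of measure $1/N$, all $N$ channels can be sorted exactly in $Nn^{O(1)}$ bit operations. The exponents are absolute constants, which we do not compute. The proof continues the inverse of polarization into the complex plane.

## I. Introduction

To build a polar code one ranks $N=2^n$ synthetic channels [1], and it helps to know which comparisons do not depend on the underlying channel. Over binary erasure channels (BECs) this is a question about polynomials. Let $I_0(x)=x^2$ and $I_1(x)=1-(1-x)^2$, and let $I_{ab}=I_b\circ I_a$ for binary strings $a$ and $b$. If $W$ is a BEC of capacity $x$, then $W^a$ has capacity $I_a(x)$. Write $a\succcurlyeq b$ if $I_a\ge I_b$ on $[0,1]$.

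This order has been explored one family at a time. The rules $1\succcurlyeq0$ [2] and $10\succcurlyeq01$ [3], [4] were followed by infinite families [5], [6]. Lin and Wang [8] settled a conjecture of Wu and Siegel [7] by showing that $0^j1^k\succcurlyeq1^j0^k$ holds as soon as it holds at $x=1/2$. For an arbitrary pair, the exact methods in use apply root counting [6] or Bernstein expansions [9] to a polynomial of degree $N$. Wang and Drăgoi [9] look for something faster and propose a test at three points, which gives a necessary condition.

We show that every pair has a short list of decisive points that can be found quickly.

**Theorem 1 (main theorem).** There is a deterministic algorithm that, given binary strings $a,b$ of length at most $n$, decides whether $a\succcurlyeq b$ using $n^{O(1)}$ arithmetic operations and comparisons on rational numbers. After deleting the common prefix of $a$ and $b$, it produces $n^{O(1)}$ rational points such that $a\succcurlyeq b$ if and only if $I_a\ge I_b$ at those points.

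Call $x\in(0,1)$ a *crossing* of $a$ and $b$ if $I_a(x)=I_b(x)$. Tangencies count.

**Theorem 2 (crossings).** There are absolute constants $c,C>0$ with the following properties. For $n\ge2$, two distinct strings of length at most $n$ have at most $n^C$ crossings. For every large $n$, there are strings $a,b$ of length $n$ such that $I_a-I_b$ changes sign at least $cn$ times in $(0,1)$.

Theorem 1 charges one unit per operation, as one does when saying that $I_a(x)$ costs $O(n)$ operations. The numbers involved may be very long. Corollary 15 is our statement about bit operations.

The degree alone allows about $2^n$ crossings, and being cheap to evaluate does not by itself help. The $n$-fold iterate of $4x(1-x)$ takes the value $1/2$ at $2^n$ points, and detecting a real root of a polynomial given by a straight-line program is NP-hard [11]. For general series-parallel networks, every finite pattern of crossings was known to occur [10].

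The obstacle is that two curves can be extremely close. Since $I_{011}(x)/I_{10}(x)=1+O(x)$, a common prefix $\alpha$ can make $I_{\alpha011}/I_{\alpha10}$ doubly exponentially close to $1$ on a long interval. Most of our work goes into ruling out such closeness once the common prefix is removed.

Section II extends the inverse of $I_a$ to complex arguments. Section III separates two strings where their capacities are moderate. Section IV proves a local rigidity statement, which Section V uses to reach doubly exponentially small capacities. Section VI gives the algorithm and two consequences.

## II. Undoing Polarization in the Complex Plane

Throughout, strings have length at most $n\ge2$, and $z(a)$ is the number of zeros in $a$. We write $D(s,\rho)$ for an open disc, and $X\asymp Y$ when $X/Y$ lies between two positive absolute constants. We freely use Koebe's one-quarter and distortion theorems and the two-constants and three-circles theorems (see, e.g., [13]).

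Following [6], we work with the inverse $g_a$ of $I_a$ on $[0,1]$. Put $U_a(u)=-\ln g_a(e^{-u})$. Then $U_{ab}=U_a\circ U_b$, and
$$U_0(u)=u/2,\qquad U_1(u)=u+\ln\bigl(1+\sqrt{1-e^{-u}}\bigr).$$
Let $\mathbb H$ be the open right half-plane. Let
$$\Sigma=\mathbb C\setminus\{it:\ t\le0\text{ or }t\ge2\pi\}.$$
This simply connected domain consists of two half-planes joined by a gate.

**Lemma 3 (branches).** The function $g_a$ continues along every path in $\mathbb C\setminus\{0,1\}$ and never takes the values $0,1$ there. If $|I_a(x)|,|I_a(x')|\le3$, then $|x|\le3$, $|I_a'(x)|\le8^n$, and $|I_a(x)-I_a(x')|\le8^n|x-x'|$.

**Lemma 4 (half-plane).** Let $z=z(a)$. Then $U_a$ extends to a holomorphic map $\mathbb H\to\mathbb H$ with
$$U_a(u+2\pi i\,2^z)=U_a(u)+2\pi i,$$
$$|U_a(u)-2^{-z}u|\le2n,\qquad |U_a'(u)-2^{-z}|\le 2n/\operatorname{Re}u.$$
For real $u>0$ we have $0\le U_a(u)-2^{-z}u\le n$ and $U_a'(u)\ge2^{-z}$.

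**Lemma 5 (gate).** $U_a$ extends to an injective holomorphic function on $\Sigma$.

Appendix A proves these lemmas.

Since $I_\alpha$ is a bijection of $[0,1]$, deleting a common prefix $\alpha$ affects neither the relation $\succcurlyeq$ nor the number of crossings. Call $(a,b)$ *reduced* if $a\ne b$ and they have no nonempty common prefix. For a reduced pair we write
$$P=I_a-I_b,\qquad F=U_a-U_b,\qquad z=\min(z(a),z(b)).$$
By monotonicity,
$$\operatorname{sign}P\bigl(g_a(e^{-u})\bigr)=\operatorname{sign}F(u).\tag{1}$$
The bitwise complement satisfies $I_{\bar a}(1-x)=1-I_a(x)$. By this *duality*, it suffices to study crossings with $I_a(x)\le1/2$, and hence zeros of $F$ with $u\ge1/2$.

## III. $U_p\not\approx U_q$: A Warm-Up

Our arguments assume that a function is tiny in one place and carry that information to a place where it is visibly false. The next lemma gives the cost of doing so.

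**Lemma 6 (propagation).** Let $J$ be a compact horizontal segment, and let $\rho>0$ be $1$-Lipschitz on $J$. Let $f$ be holomorphic with $|f|\le M$ on $\bigcup_{s\in J}D(s,\rho(s))$. Suppose $|f|\le\varepsilon M$ on a subsegment that contains a point $s_0$ and has length at least $\delta\rho(s_0)$, where $\varepsilon<1$ and $0<\delta\le1/2$. Then $|f|\le\varepsilon^\kappa M$ on $\bigcup_{s\in J}D(s,\rho(s)/2)$, where, for an absolute constant $C$,
$$\frac1\kappa=\ln\frac1\delta\cdot\exp\Bigl(C+C\int_J\frac{|ds|}{\rho(s)}\Bigr).$$

We will argue by contradiction along sequences of instances with $n\to\infty$, passing to subsequences freely. A quantity is *negligible* if, for every fixed $C$, its modulus is eventually at most $\exp(-n^C)$. For a function on a set this is meant uniformly.

Lemma 6 transports negligibility whenever $M$ and $1/\delta$ are at most $\exp(n^{O(1)})$ and the integral is $O(\log n)$. So does a bounded number of applications of the three-circles theorem with fixed ratios of radii.

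**Corollary 7.** Fix $A$ and let $0<R\le e^{O(n)}$. Let $f$ be holomorphic on $\mathbb H$ with $|f(u)|\le n^{O(1)}(1+|u|)$. If $f$ is negligible on a horizontal segment of length $R$ in
$$B=\{\operatorname{Re}u\ge Rn^{-A},\ |u|\le Rn^A\},$$
then it is negligible on $B$.

Both statements are proved in Appendix B. Here is their first use.

**Proposition 8.** If $p\ne q$ and $0\le\beta\le n^{O(1)}$, then $U_p(s)-U_q(s+\beta)$ is not negligible on $[1,2]$.

The case $\beta=0$ quantifies [9, Lemma 3], which uses a complex point to show that distinct strings have distinct polynomials. It is also a weak form of the exponential separation studied for analytic iterated function systems [12].

*Proof.* Suppose the difference is negligible.

*Case 1: $\beta$ is negligible.* By the derivative bound in Lemma 4 we may take $\beta=0$. Write $p=p'\alpha$ and $q=q'\alpha$ with $\alpha$ as long as possible. Then $g_{p'}-g_{q'}$ is negligible on $g_\alpha([e^{-2},e^{-1}])$. Since $I_\alpha'\le2^n$ on $[0,1]$, the length of this interval and its distance from $\{0,1\}$ are at least $e^{-O(n)}$.

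Substitute $y=1/(1+e^{-\lambda})$ and take $\rho(\lambda)=\max(1,|\lambda|)/2$ for real $\lambda$. On the resulting discs $y\ne0,1$ and $|y|\le2$, so $|g_{p'}-g_{q'}|\le6$ by Lemma 3. Our interval lies in $|\lambda|=O(n)$, where $\int d\lambda/\rho=O(\log n)$. By Lemma 6, $g_{p'}-g_{q'}$ is negligible on a fixed disc about $y=1/2$.

By duality and symmetry, assume that $q'=q''1$ and that $p'$ is empty or ends in $0$. Let $\gamma_0,\gamma_1$ be the circles of radius $1/2$ about $0,1$, based at $1/2$. We compare continuation along $\gamma_0$ with continuation along $\gamma_0$ followed by $\gamma_1$. These paths are fixed, so $g_{p'}-g_{q'}$ is negligible at the end of each.

The two continuations of $g_{p'}$ agree. This is clear if $p'$ is empty. If $p'=p''0$, then $g_{p'}(y)=g_{p''}(\sqrt y)$. After $\gamma_0$ the square root is negative, so along $\gamma_1$ it traces a closed loop in the left half-plane. That loop is contractible in $\mathbb C\setminus\{0,1\}$.

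Hence the two end values of $g_{q'}$ differ negligibly. But $I_{q''}$ sends them to $1-2^{-1/2}$ and $1+2^{-1/2}$. By Lemma 3 they differ by at least $8^{-n}$, a contradiction.

*Case 2: $\beta\ge\exp(-n^A)$ for a fixed $A$.* As $|g_1(x)-g_1(x')|\le|x-x'|^{1/2}$ on $[0,1]$, the function
$$f(s)=g_{1p}(e^{-s})-g_{1q}(e^{-s-\beta})$$
is negligible on $[1,2]$. By Corollary 7 it is negligible on $[e^{-2},e^{-1}]$.

Put $s_1=e^{-2}\min(\beta,1)$ and substitute $s=e^v$. On $[\ln s_1,-1]$ take
$$\rho(v)=\min\bigl(|v|,\ \max(1,|v-\ln\beta|)\bigr).$$
On the resulting discs $0<|s|<1$ and $s\ne-\beta$, so $f$ is holomorphic in $v$ and bounded by $6$. The integral in Lemma 6 is $O(\log n)$. Thus $f$ is negligible near $s_1$, and it remains so after one turn around the circle $|s|=s_1$.

The second term of $f$ is holomorphic for $|s|<\min(\beta,1)$, so the turn does not change it. For the first term, write $1p=p''10^j$. Its values before and after the turn are sent by $I_{p''}$ to $1\mp(1-e^{-s_1/2^j})^{1/2}$. By Lemma 3 they differ by at least $\exp(-n^{O(1)})$, again a contradiction. ∎

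## IV. Local Rigidity for $U_p(s)\approx U_q(t)$

Zeros of $F$ can lie as far out as $u=2^{\Theta(n)}$. Propagating from there to $u=1$ would make $\kappa$ exponentially small, which is useless. Instead we will cut suffixes off both strings and keep only the fact that they respect the same imaginary period. This section shows that the period alone forces the remaining prefixes to be equal.

Let $\ell$ be the line $\operatorname{Im}s=\pi/2$.

**Proposition 9 (one period suffices).** Let $J_0\subset\ell$ be a segment of length $1$. Suppose that for every $s\in J_0$ there is $t\in\ell$, with $0<\operatorname{Re}s,\operatorname{Re}t\le7n$, such that
$$U_p(s)-U_q(t)\quad\text{and}\quad U_p(s+\pi i)-U_q(t+\pi i)$$
are negligible, uniformly in $s$. Then $p=q$ for all large $n$.

*Proof.* By Lemma 5, $G=U_q^{-1}\circ U_p$ is a single-valued holomorphic function on the open set $\Omega=U_p^{-1}(U_q(\Sigma))$. We will show that it is nearly a real translation. For $s\in\ell$ with $s,s+\pi i\in\Omega$, define
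$$e_1(s)=\operatorname{Im}G(s)-\pi/2,\qquad e_2(s)=G(s+\pi i)-G(s)-\pi i.$$

With $y=e^{-t}$ we have $U_q'(t)=yg_q'(y)/g_q(y)$. Lemmas 3 and 4 therefore give $|U_q'|\ge e^{-7n}8^{-n}$ at the points $t$ and $t+\pi i$ of the hypothesis. By the one-quarter theorem, $e_1$ and $e_2$ are defined and negligible on $J_0$.

*Step 1: small errors control $G'$.* Let $s\in\ell$ be any point with $|e_1(s)|,|e_2(s)|\le1/2$. Put $t=G(s)$ and $t^+=G(s+\pi i)$. The four points $s,s+\pi i,t,t^+$ lie in the strip $0<\operatorname{Im}<2\pi$, at distance at least $1/2$ from its boundary. Also $2\le|t^+-t|\le4$. The strip is contained in $\Sigma$, so the distortion theorem gives
$$|U_p'(s)|\asymp|U_p'(s+\pi i)|\asymp|U_p(s+\pi i)-U_p(s)|,$$
$$|U_q'(t)|\asymp|U_q'(t^+)|\asymp|U_q(t^+)-U_q(t)|.$$
The two rightmost quantities are equal. Hence $|G'|\asymp1$ at $s$ and at $s+\pi i$.

Write $\langle w\rangle=1+|\operatorname{Re}w|$. Each of our four points $w$ satisfies $D(w,\langle w\rangle/3)\subset\Sigma$. Set
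$$\rho(s)=c_1\min(\langle s\rangle,\langle G(s)\rangle).$$
For a small absolute constant $c_1$, Koebe's theorems show that $U_p$ maps $D(s,\rho(s))$ into $U_q(D(t,\langle t\rangle/6))$. Likewise it maps $D(s+\pi i,\rho(s))$ into $U_q(D(t^+,\langle t^+\rangle/6))$. So both discs lie in $\Omega$, and on them
$$c_0\le|G'|\le1/c_0$$
for an absolute constant $c_0$. Decrease $c_1$ so that $c_1\le c_0$.

Both errors now extend holomorphically to $D(s,\rho(s))$ and are $O(\langle s\rangle)$ there. For $e_1$ the extension is $(G(w)-\overline{G(w^*)})/2i-\pi/2$, where $w^*$ is the reflection of $w$ in $\ell$.

*Step 2: the errors stay small along $\ell$.* Call $s\in\ell$ *good* if $|e_1(s)|,|e_2(s)|\le1/2$ and $|e_1'(s)|\le c_0/2$. By Step 1, Lemma 6 and Cauchy's estimate, every point of $J_0$ is good.

Fix $A\ge2$ and let $L=n^A$. Let $J\supset J_0$ be a segment of good points in $|\operatorname{Re}s|\le L$. On $J$ we have $\operatorname{Im}G'=e_1'$. So $\operatorname{Re}G$ is monotone, with speed between $c_0/2$ and $1/c_0$. It follows that $\rho$ is $1$-Lipschitz and
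$$\int_J\frac{|ds|}{\rho}\le\frac1{c_1}\int_J\Bigl(\frac1{\langle s\rangle}+\frac1{\langle G(s)\rangle}\Bigr)|ds|=O(\log n).$$
Apply Lemma 6, starting from $J_0$. It makes $e_1,e_2$ negligible on all discs $D(s,\rho(s)/2)$ with $s\in J$, with a bound independent of $J$.

Since $\rho\ge c_1$, Cauchy's estimate shows that $J$ remains good when lengthened by $c_1/4$ at each end. Repeating this finitely often, we find that the whole segment $|\operatorname{Re}s|\le L$ of $\ell$ is good, and that $e_1,e_2$ are negligible on it.

*Step 3: filling in a rectangle.* Let
$$\mathcal R=\{|\operatorname{Re}s|\le L,\ \pi/2\le\operatorname{Im}s\le3\pi/2\}.$$
At its two lower corners, $|\operatorname{Re}G|\ge c_0(L-7n)/2-7n$. Thus $\rho>\pi$ there for large $n$, and the discs of Step 1 cover the vertical sides. So $\partial\mathcal R\subset\Omega$.

The Jordan curve $U_p(\partial\mathcal R)$ lies in the simply connected domain $U_q(\Sigma)$, and therefore so does its inside. Hence $\mathcal R\subset\Omega$.

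The harmonic function $\operatorname{Im}(G(s)-s)$ is negligible on the horizontal sides of $\mathcal R$ and $O(1)$ on the vertical sides. Compare it with a constant multiple of the positive harmonic function
$$e^{-L/2}\cosh\frac{\operatorname{Re}s}2\,\cos\frac{\operatorname{Im}s-\pi}2.$$
Where $|\operatorname{Re}s|\le L/2$, its modulus is at most $O(e^{-L/4})$ plus a negligible term. Since $A$ is arbitrary, it is negligible for $|\operatorname{Re}s|\le3n^3$ and $\pi/2\le\operatorname{Im}s\le3\pi/2$.

Put $\beta=\operatorname{Re}G(\pi i)$. By the interior gradient estimate, $G'-1$ is negligible on $[0,2n^3]+\pi i$. Hence so is $G(s)-s-\beta$. The maximum principle on $\mathcal R$ with $A=2$ gives $\beta=O(n^2)$.

By the derivative bound in Lemma 4,
$$U_p(s)-U_q(s+\beta)=U_q(G(s))-U_q(s+\beta)$$
is negligible on $[n^3,2n^3]+\pi i$. If $\beta<0$, exchange $p$ and $q$ and translate $s$, so that $\beta\ge0$. Corollary 7 makes the difference negligible on $[1,2]$, and Proposition 8 forces $p=q$. ∎

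## V. Separation at Every Scale

We now return to a reduced pair $(a,b)$ and to $F=U_a-U_b$.

**Theorem 10 (separation).** For every $A\ge0$ there is $C$ such that, for every reduced pair and every integer $k\ge-1$ with $2^k\le2^zn^A$,
$$\max_{2^k\le u\le2^{k+1}}|F(u)|\ge\exp(-n^C).$$

*Proof.* Otherwise the maximum is negligible along a sequence of instances. We have $n\to\infty$, because each $n$ admits finitely many instances and $F\not\equiv0$ [9, Lemma 3].

Corollary 7 lets us change $k$ by $O(\log n)$. If $z=0$, move to $k=0$ and contradict Proposition 8. So we may assume $0\le k<z$. By Corollary 7 again, $F$ is negligible on $\{\operatorname{Re}u\ge2^k,\ |u|\le2^kn^2\}$.

Write $a=pa'$ and $b=qb'$, where $a'$ and $b'$ each begin with $0$ and contain exactly $k+1$ zeros. By Lemma 4,
$$U_{a'}(u+2\pi i\,2^k)=U_{a'}(u)+\pi i,$$
and the same holds for $b'$.

Let $u$ lie on the line $\operatorname{Im}u=\pi2^k$, and put $s=U_{a'}(u)$ and $t=U_{b'}(u)$. Since $\bar u=u-2\pi i\,2^k$, we get $\bar s=s-\pi i$. Thus $s\in\ell$, and likewise $t\in\ell$.

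Let $\operatorname{Re}u/2^{k+1}$ run through $[1,4n+2]$. By Lemma 4, $s$ covers a segment of length at least $1$, and $0<\operatorname{Re}s,\operatorname{Re}t\le7n$. Moreover
$$U_p(s)-U_q(t)=F(u),\qquad U_p(s+\pi i)-U_q(t+\pi i)=F(u+2\pi i\,2^k),$$
and both are negligible. Proposition 9 gives $p=q$. Then $p0$ is a common prefix of $a$ and $b$, a contradiction. ∎

Larger scales contain no crossings.

**Lemma 11 (tail).** There is an absolute constant $A_0$ such that, for every reduced pair, $F$ has no real zero $u\ge2^zn^{A_0}$.

The proof is in Appendix C. Let $k^*$ be the least integer with $2^{k^*}\ge2^zn^{A_0}$. Call the $O(n)$ intervals $[2^k,2^{k+1}]$ with $-1\le k\le k^*$ the *windows*.

**Proposition 12.** For a reduced pair, $F$ has at most $n^{O(1)}$ complex zeros, counted with multiplicity, at distance less than $1/8$ from the windows.

*Proof.* On $D(3\cdot2^{k-1},3\cdot2^{k-1})\subset\mathbb H$ we have $|F|\le M=e^{O(n)}$. The concentric disc of half the radius contains the $1/8$-neighborhood of the window. If it contains $Z$ zeros, dividing by Blaschke factors shows that $|F|\le M(4/5)^Z$ on it. Theorem 10 gives $Z\le n^{O(1)}$. ∎

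Together with (1), Lemma 11 and duality, this proves the upper bound in Theorem 2. Appendix E constructs the strings for the lower bound.

## VI. Proof of the Main Theorem (Theorem 1) and Two Consequences

The algorithm first locates the crossings to polynomially many digits. It then repeatedly doubles the number of correct digits. The first stage is the following lemma, proved in Appendix D.

**Lemma 13 (sign table).** Given a reduced pair and an integer $m\ge1$, a Turing machine can compute, in time polynomial in $n$ and $m$:

- a list of rational intervals, each of length at most $2^{-m}$, that covers all crossings;
- the sign of $P$ on each component of the rest of $(0,1)$.

Moreover, there is an integer $K=n^{O(1)}$, depending only on $n$, such that each listed interval contains a point $x_0\in[2^{-K},1-2^{-K}]$ for which $P$ has at most $K$ zeros, counted with multiplicity, in $D(x_0,2^{-K})$.

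For a polynomial or power series, let $\|\cdot\|$ be the sum of the moduli of its coefficients. The second stage uses two published results.

- *Renegar [14].* Given a polynomial of degree $d$ with all zeros in $|w|\le R$, one can approximate each zero to within $\varepsilon$ using a number of arithmetic operations and comparisons polynomial in $d$ and $\log\log(R/\varepsilon)$.
- *Mahler [15], applied to the square-free part.* Distinct zeros of a nonzero integer polynomial $P$ of degree at most $N$ are at least $N^{-(N+2)/2}\|P\|^{-(N-1)}$ apart.

By induction on the length of $a$, we have $\|I_a\|+1\le2^N$. So distinct zeros of our $P$ are at least $2^{-2N^2}$ apart.

*Proof of Theorem 1.* Assume that the pair is reduced and that $K\ge20$. Put $h=2^{-K}/(8N)$ and $r_0=2^{-K}$. Apply Lemma 13 with $2^{-m}=hr_0$. Fix a listed interval and its point $x_0$.

We maintain a number $r$ and at most $K$ rational *centers*, such that every zero of $P$ in the interval is within $hr$ of a center. Initially $r=r_0$ and the only center is the midpoint. Each round will move centers by at most $2hr$ and at least halve $r$. So all centers stay within $5hr_0<2^{-K-1}$ of $x_0$.

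*A low-degree model.* For a center $\xi$, consider $f(w)=P(\xi+hw)$. Factor $f=QE$, where $E=\prod(1-w/\zeta)$ collects the zeros that come from outside $D(x_0,2^{-K})$. Then $\deg Q\le K$. Each such $\zeta$ has $|\zeta|\ge4N$, so $\|E\|\le2$ and $\|1/E\|\le2$.

The polynomial $Q=f/E$ is determined by $E$ and the first $K+1$ coefficients of $f$, so these coefficients are not all zero. Rescale $f$ and $Q$ so that their moduli sum to $1$. Then $1/2\le\|Q\|\le2$ and $\|f\|\le4$.

Suppose $|w|\le1$ and $w$ is at distance at least $r^2$ from every zero $\zeta$ of $Q$. Then $|w-\zeta|/(1+|\zeta|)\ge r^2/3$, and hence
$$|f(w)|\ge\tfrac14(r^2/3)^K.$$

Let $T$ be $w^{3K}$ plus the terms of $f$ of degree less than $3K$. It is computed with $O(n)$ multiplications of truncated power series. Its zeros lie in $|w|\le5$, and $|f-T|\le5|w|^{3K}$ for $|w|\le1$. Since $20(81r)^K<1$,
$$|f(w)-T(w)|<|f(w)|\quad\text{if }|w|\le3r\text{ and }\operatorname{dist}(w,Q^{-1}(0))\ge r^2.\tag{2}$$

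This has two consequences. First, every zero of $T$ in $|w|\le3r$ is within $r^2$ of a zero of $Q$. Second, every zero $w_0$ of $Q$ in $|w|\le r$ is within $2Kr^2$ of a zero of $T$. For the second, take the union of the discs of radius $r^2$ about the zeros of $Q$. The component containing $w_0$ has diameter at most $2Kr^2\le r$, and (2) holds on its boundary. Rouché's theorem puts a zero of $T$ in it.

*One round.* For each center $\xi$, approximate all zeros of $T$ to within $r^2$ by Renegar's algorithm. For each approximation $\tilde w$ with $|\tilde w|\le2r$, record the candidate $\xi+h\operatorname{Re}\tilde w$.

Every zero of $P$ in the listed interval is within $(2K+1)hr^2$ of a candidate. Every candidate is within $2hr^2$ of the real part of one of the at most $K$ zeros of $P$ in $D(x_0,2^{-K})$.

Greedily choose a maximal set of candidates at mutual distances greater than $4hr^2$. It has at most $K$ elements, and these are the new centers. The invariant holds with $r$ replaced by $(2K+5)r^2$.

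*The test points.* The number $(2K+5)r$ starts below $1/2$ and is squared in each round. After $2n+2$ rounds we have $hr<\sigma:=2^{-4N^2}$, and $\sigma$ is computed by $O(n)$ squarings. Throughout, $\log\log(1/r)=O(n)$. So the total cost is $n^{O(1)}$.

As test points take $1/2$ and all $\xi\pm\sigma$ in $[0,1]$, where $\xi$ runs over the final centers of all listed intervals. Each crossing has a test point strictly on each side, within distance $2\sigma$. By Mahler's bound, no other zero of $P$, including $0$ and $1$, is that close. Hence every component of $(0,1)\setminus P^{-1}(0)$ contains a test point. Evaluating $P$ at the test points decides whether $a\succcurlyeq b$. ∎

We close with two consequences for code construction.

**Corollary 14 (rankings).** As $x$ runs through $(0,1)$, the ranking of the $N$ synthetic channels changes at no more than $N^2n^{O(1)}$ points.

*Proof.* Apply Theorem 2 to each pair. ∎

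**Corollary 15 (exact sorting).** For each $n\ge2$ there is a set $X_n\subset(0,1)$ of measure at most $1/N$ with the following property. For $x\notin X_n$, a Turing machine that reads $n^{O(1)}$ digits of $x$ can compare $I_a(x)$ with $I_b(x)$ exactly in time $n^{O(1)}$, for all $a,b\in\{0,1\}^n$. It can thus sort all $N$ channels in $Nn^{O(1)}$ bit operations. Almost every $x$ lies in only finitely many $X_n$.

*Proof.* For $a\ne b$, write $a=\alpha a'$ and $b=\alpha b'$ with $(a',b')$ reduced. Compute $I_\alpha(x)$ to within $2^{-m}$, which takes $m+O(n)$ digits, and look it up in the sign table of $(a',b')$.

This succeeds unless $I_\alpha(x)$ is within $3\cdot2^{-m}$ of one of the points $x_0$. Lemma 3 and Cauchy's estimate give $g_\alpha'(y)\le3/\min(y,1-y)$. So, for $m\ge K+3$, the failures over all pairs have measure at most $N^2\operatorname{poly}(n,m)2^{K-m}$. This is at most $1/N$ for a suitable $m=n^{O(1)}$. The last claim follows from the Borel–Cantelli lemma. ∎

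## VII. Conclusions

The single test point of [8] has a counterpart for every pair of binary strings: polylogarithmically many points, found with polylogarithmically many arithmetic operations. Two questions remain. We suspect that the largest number of crossings is $\Theta(n)$, but our argument leaves the exponent unspecified. We also do not know whether Theorem 1 holds for bit operations, or even whether $I_a(1/2)\ge1/2$ can be tested in polynomial time.

## Appendix A: Proofs of Lemmas 3, 4, and 5

*Lemma 3.* The only critical value of $I_0$ is $0$, and the only one of $I_1$ is $1$. Both maps fix $0$ and $1$. So $I_a$ is an unbranched covering over $\mathbb C\setminus\{0,1\}$, which gives the first claim.

If $|x|>3$, then $|I_0(x)|,|I_1(x)|>3$. Hence an orbit that ends in the disc $|x|\le3$ lies entirely in that disc. Both maps are $8$-Lipschitz there. ∎

*Lemma 4.* For $u\in\mathbb H$, the number $w=\sqrt{1-e^{-u}}$ has positive real part and modulus less than $2$. So the same is true of $U_1(u)-u=\ln(1+w)$. This function has period $2\pi i$. For real $u$ it is increasing and lies in $[0,\ln2]$.

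Since $U_0$ halves its argument, induction gives every claim except the complex derivative bound. That bound is Cauchy's estimate for $U_a(u)-2^{-z}u$. ∎

*Lemma 5.* The domain $\Sigma$ is simply connected and avoids $2\pi i\mathbb Z$. By Lemma 3, $U_a$ extends to it, with $I_a(e^{-U_a(s)})=e^{-s}$.

Suppose $U_a(s)=U_a(s')$ with $s\ne s'$. Then $s'=s+2\pi ij$ for an integer $j\ne0$. The gate is an open segment of length $2\pi$, so $s$ and $s'$ lie in the same open half-plane, left or right. By uniqueness of lifts, $U_a$ has period $2\pi ij$ on that half-plane.

But on each half-plane $U_a(s+2\pi id)=U_a(s)+2\pi i$ for a positive integer $d$. On the right this is Lemma 4. On the left, take $d=\deg I_a$ and use the Puiseux expansion $g_a(y)=cy^{1/d}(1+O(y^{-1/d}))$ at infinity. Translating by $2\pi ijd$ gives a contradiction. ∎

## Appendix B: Proofs of Lemma 6 and Corollary 7

*Lemma 6.* Rescale $D(s_0,\rho(s_0))$ to the unit disc. Then $|f|\le\varepsilon M$ on a slit of length $\delta/2$ that starts at $0$. The Green potential of the uniform probability measure on the slit is $O(\ln(1/\delta))$ everywhere. It is at least a positive constant on $|w|\le1/2$. So, seen from that half-disc, the slit has harmonic measure at least $c/\ln(1/\delta)$. The two-constants theorem gives the claim on $D(s_0,\rho(s_0)/2)$.

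If $s,s'\in J$ and $|s'-s|\le\rho(s)/4$, then $D(s',\rho(s')/5)\subset D(s,\rho(s)/2)$. The three-circles theorem passes the bound to $D(s',\rho(s')/2)$ and multiplies the exponent by $\ln2/\ln5$. Each step of full length contributes at least $1/5$ to $\int_J|ds|/\rho$, which bounds the number of steps. ∎

*Corollary 7.* Apply Lemma 6 with $\rho(u)=\operatorname{Re}u$ and $M=e^{O(n)}$, moving horizontally out to real part $10Rn^A$. The last half-disc contains a horizontal segment of length $R$ at every height that occurs in $B$. Apply the lemma again to move back at that height. Both integrals are $O(\log n)$. ∎

## Appendix C: Proof of Lemma 11

We must show that $F$ has no zeros beyond $2^zn^{O(1)}$. If $z(a)\ne z(b)$, Lemma 4 gives $|F(u)|\ge2^{-z-1}u-n$, which suffices. So assume $z(a)=z(b)=z$.

Then $F$ is bounded by $4n$ and has period $2\pi i\,2^z$. It is therefore a holomorphic function of $\omega=e^{-u/2^z}$ in the unit disc. Let $d$ be its order of vanishing at $\omega=0$. Schwarz's lemma gives $|F|\le4ne^{-d}$ on $[2^z,2^{z+1}]$. Theorem 10 with $A=0$ then gives $d\le n^{O(1)}$.

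Next consider $\Lambda(x)=\ln(I_a(x)/I_b(x))$. For $x=g_a(e^{-u})$ we have $U_a(u)=U_b(u+\Lambda(x))$. By Lemma 4, $F(u)\sim2^{-z}\Lambda(x)$ as $u\to\infty$, and $e^{-n}\omega\le x\le\omega$. So $\Lambda$ also vanishes to order exactly $d$ at $x=0$.

Since $I_1(x)=x(2-x)$ and $z(a)=z(b)$, the function $\Lambda$ is a sum of at most $2n$ terms $\pm2^e\ln(2-I_\alpha(x))$. Here $\alpha$ is a prefix of $a$ or $b$, and $0\le e\le n$ is an integer.

As $I_\alpha\in x\mathbb Z[x]$, the constant term of $\Lambda$ is an integer multiple of $\ln2$. For $j\ge1$, expanding $\Lambda'$ shows that the $j$th Taylor coefficient of $\Lambda$ is an integer multiple of $1/(j2^j)$. So the leading coefficient has modulus at least $4^{-d}/2$.

On $|x|\le3^{-n}$ we have $|I_\alpha|\le1$, and hence $|\Lambda|\le e^{O(n)}$. For $0<x\le3^{-n}/2$, Cauchy's estimates give
$$|\Lambda(x)|\ge\tfrac12\,4^{-d}x^d-e^{O(n)}(3^nx)^{d+1}.$$
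Every crossing therefore has $-\ln x=O(n(d+1))$. Finally, $u\le2^zU_a(u)=-2^z\ln x$. ∎

## Appendix D: Proof of Lemma 13

We build the table for the points $x=g_a(e^{-u})$ with $u\ge1/2$. The same procedure for $(\bar a,\bar b)$ covers the rest of $(0,1)$.

*Approximation.* Let $\eta\le2^{-n-7}$. On a window, $F$ can be evaluated to any given number of digits in polynomial time. Indeed, it involves at most $2n$ elementary maps, whose arguments and derivatives are at most $e^{O(n)}$. Also, $F$ is holomorphic and bounded by $M=e^{O(n)}$ on the concentric disc three times as wide as the window.

Chebyshev interpolation and rounding therefore give a rational polynomial $\tilde F$ with $|F-\tilde F|\le\eta$ on the window. This takes time polynomial in $n$ and $\log(1/\eta)$.

*The table.* Isolate the real roots of $\tilde F\pm\eta$ to find the components of $\{|\tilde F|\le\eta\}$ in the window. They contain all zeros of $F$ there, and $|F|\le2\eta$ on them. If one has length at least $\delta2^{k+1}$, then Lemma 6 with $\rho(u)=u$ and Theorem 10 give
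$$\exp(-n^C)\le M(2\eta)^{c/\ln(1/\delta)}.$$

By Lemma 4, the map $u\mapsto g_a(e^{-u})$ is $(1+4n)$-Lipschitz for $u\ge1/2$. So a choice of $\eta$ with $\log(1/\eta)=n^{O(1)}m$ makes the image of each component shorter than $2^{-m-1}$. Round these images outward to obtain the list.

Off the components, $F$ has the sign of $\tilde F$. Beyond the windows it keeps the sign it has on the last window, by Lemma 11. Equation (1) converts these signs into signs of $P$.

*The zero count.* Let $u_0$ lie in a component, and put $x_0=g_a(e^{-u_0})$. Lemma 4 gives $x_0\ge\exp(-n^{O(1)})$. The bound $I_a'\le2^n$ gives $1-x_0\ge2^{-n-2}$.

By Lemmas 4 and 5 and the one-quarter theorem, the images of $D(u_0,1/8)$ under $U_a$ and $U_b$ contain discs of radius $2^{-n-5}$ about $U_a(u_0)$ and $U_b(u_0)$. Since $|F(u_0)|\le2^{-n-6}$, every $w\in D(U_a(u_0),2^{-n-6})$ can be written as $w=U_a(u)=U_b(u')$ with $u,u'\in D(u_0,1/8)$. Then
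$$P(e^{-w})=e^{-u}-e^{-u'},\qquad F(u)=U_b(u')-U_b(u).$$
Each of these is $u'-u$ times a nonvanishing holomorphic function of $w$. So zeros of $P$ in $D(x_0,2^{-n-8}x_0)$ give zeros of $F$ in $D(u_0,1/8)$, with the same multiplicities. Proposition 12 bounds their number independently of $m$. ∎

## Appendix E: The Lower Bound in Theorem 2

We construct two strings whose transitions occur at the same capacity and take turns being steeper.

Let $V_a$ be the inverse of $U_a$ on $(0,\infty)$. Then $V_0(s)=2s$ and $V_1(s)=s-\ln(2-e^{-s})$. The function $V_1'(s)=1-1/(2e^s-1)$ is increasing and concave, vanishes at $0$, and has slope $2$ there. Hence
$$V_1(s)\le s^2,\qquad sV_1'(s)/V_1(s)\le2.\tag{3}$$

Build a string $p$ letter by letter while tracking the *state* $s=V_p(1)$. A *round* appends ones as long as $s>\tau$ and then appends one zero. It is *fast* if $\tau=3$ and *slow* if $\tau=1/8$. The state always lies in $[V_1(1/8),6]$. Each appended one lowers it by more than $0.1$, so a round has at most $60$ ones.

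A fast round has at most five ones, each with $V_1'>0.95$. So it multiplies $V_p'(1)$ by at least $2\cdot0.95^5>3/2$.

After a slow round the state is at most $1/4$. By (3), a further slow round uses at most a single one. If it does use it, the round ends with $s\le1/8$, so the next slow round uses none. Thus $j$ consecutive slow rounds contain at most $60+j/2$ ones. In the coordinate $\ln s$, zeros have derivative $1$ and ones have derivative at most $2$. So these rounds multiply $V_p'(1)$ by $O(2^{j/2})$.

Now build two strings. Let $p_j,q_j$ be the results after $j$ rounds, and put
$$\Delta_j=\ln\bigl(V_{p_j}'(1)/V_{q_j}'(1)\bigr).$$
Fix a large constant $\Gamma$. Play fast rounds on the first string and slow rounds on the second until $\Delta_j\ge\Gamma$. Then swap the roles until $\Delta_j\le-\Gamma$, and keep alternating. One round changes $\Delta_j$ by $O(1)$, and $3/2>\sqrt2$. So each phase lasts $O(\Gamma)$ rounds.

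Stop after $z=\lfloor n/61\rfloor$ rounds. Append ones to reach length $n$, and call the resulting strings $a$ and $b$.

For $j\le z-\log_2n$, write $a=p_j\alpha$ and put $u_j=7\cdot2^{z-j}$. A one in $\alpha$ that is preceded by $i$ zeros of $\alpha$ adds at most $2^{-i}\ln2$ to $U_\alpha$. Hence $7\le U_\alpha(u_j)\le100$. The distortion theorem for $U_{p_j}$ on $\mathbb H$ gives
$$U_a(u_j)-1=U_{p_j}\bigl(U_\alpha(u_j)\bigr)-U_{p_j}\bigl(V_{p_j}(1)\bigr)\asymp1/V_{p_j}'(1).$$
The same holds for $b$ and $q_j$, with constants independent of $\Gamma$.

For $\Gamma$ large enough, $F(u_j)<0$ whenever $\Delta_j\ge\Gamma$, and $F(u_j)>0$ whenever $\Delta_j\le-\Gamma$. So $F$ changes sign $\Omega(n)$ times. Equation (1) holds for any two strings, so $I_a-I_b$ does too. ∎
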